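# A short convergence and complexity proof for the momentum-based linearized augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wang and Wang proved that their momentum-based linearized augmented Lagrangian method (MLALM) finds an $\epsilon$-stationary point of a nonconvex constrained stochastic problem with $\mathcal O(\epsilon^{-4})$ stochastic gradients, and with $\mathcal O(\epsilon^{-3})$ from a nearly feasible start. Under a constraint qualification the same bounds hold for $\epsilon$-KKT points. We give a short, self-contained proof, keeping their algorithm, assumptions and parameter ranges. The augmented Lagrangian is replaced by a shifted penalty divided by the penalty parameter. This quantity is nonnegative, and one Lipschitz bound accounts for all changes of the multipliers and of the penalty parameter. The resulting telescoping inequality gives the complexity bounds and also both global convergence theorems for unbounded penalty parameters.

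**Keywords:** Nonconvex optimization, augmented Lagrangian, shifted penalty, recursive momentum, global convergence, oracle complexity

**Mathematics Subject Classification:** 90C30, 90C15, 65K05

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
\min_{x\in X}\quad & \{f(x)\equiv\mathbb E_\xi[\mathbf F(x;\xi)]\}+h(x)\\
\text{s.t.}\quad & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I .
\end{aligned}\tag{1}
$$

The set $X\subseteq\mathbb R^n$ and the regularizer $h$ are convex. The function $f$ and the finitely many $c_i$ are smooth but may be nonconvex, and $\nabla f$ is available only through samples. Training a model under constraints on its output is a typical instance.

Without functional constraints, such problems can be solved with one sample per iteration by the recursive momentum estimator of Cutkosky and Orabona [4]. Their analysis adds a multiple of the squared gradient error to the objective. Liu, Nguyen and Tran-Dinh [7] and Xu and Xu [13] analyzed proximal versions. Each of these proofs combines a descent inequality with a recursion for the error.

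For problem (1), Shi, Wang and Wang [12] introduced MLALM. Their main result is an oracle complexity of $\mathcal O(\epsilon^{-4})$, which improves to $\mathcal O(\epsilon^{-3})$ from a nearly feasible start. Much of their proof is spent tracking the piecewise-defined augmented Lagrangian (AL) function as its parameters change. We know of no other proof of this result.

The closest related analyses are written for equality constraints, and each controls a growing penalty by a separate argument that needs a regularity condition. Alacaoglu and Wright [1] use an additional lemma to sum the changes of the penalty function. Lu, Mei and Xiao [8] truncate the estimator, prove a feasibility rate first, and insert it into a potential inequality. For their method this gives $\tilde{\mathcal O}(\epsilon^{-3})$ from any start, with near-feasibility holding surely. More recent work treats difference-of-convex regularizers [5], fixed penalties with Gauss–Newton-type steps [6], and stochastic constraints [3], in each case with a different algorithm.

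### 1.1 Contributions

1. We prove the main result of [12], namely its Theorems 4 and 5 with Corollaries 1 and 2, from three short lemmas. No result of [12] is invoked. The penalty and multiplier updates are absorbed within the one-step inequality, without a case analysis, a feasibility rate or a constraint qualification.

2. The same lemmas give the global convergence results, Theorems 1 and 2 of [12], in a few lines each. The second comes out in a stronger form. Table 1 lists the arguments that are removed. The supplementary results of [12] on bounded penalties and on limit points (its Theorem 3 and Appendix D) are not treated.

| Task | In [12] | In this paper |
|---|---|---|
| Effect of updating $\lambda$ and $\beta$ | Lemmas 3 and 6, three cases each | Lipschitz bound (11) |
| Lower bound on the merit function | Estimate (28) | It is nonnegative |
| Coupling of errors and steps | Lemmas 9, 10 and 12, by repeated summation and substitution | One telescoping sum |
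| Limit of the average violation | Lemma A.1 and several Dirichlet tests | The merit function converges |
| Feasibility and complementarity | Lemmas 7, 11 and 13, the contradiction argument of Appendix B, and two separate derivations | Lemma 3 |

*Table 1: Comparison of the two proofs.*

Several ingredients are borrowed. The shifted penalty goes back to Powell [9] and Rockafellar [11]; see also [2]. Small dual steps are treated as a perturbation of a penalty method in [1, Section 4.1]. The map $\pi$ below is standard and is used for a pure penalty in [3]. Inequalities (16) and (17), and the idea of adding them, come from [4, 7, 13]. Division by the penalty parameter is classical, and [12] uses it in one part of its Theorem 1. The estimates of Lemma 3 are adapted from Lemmas 5 and 7 and Theorem 5 of [12]. Our contribution is the potential (13), together with the observation that it and these pathwise estimates suffice for all four theorems.

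### 1.2 Notation and preliminaries

Let $m=|\mathcal E\cup\mathcal I|$, let $c=(c_i)$, and let $\nabla c$ be the matrix with columns $\nabla c_i$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf d$ for the distance between sets, and $\mathcal N_X$ for the normal cone of $X$. Define $\pi:\mathbb R^m\to\mathbb R^m$ by

$$
\pi_i(y)=y_i\quad(i\in\mathcal E),\qquad \pi_i(y)=\max\{y_i,0\}\quad(i\in\mathcal I).
$$

This map is the gradient of $\frac12\|\pi(\cdot)\|^2$. It is positively homogeneous and 1-Lipschitz in each coordinate, so for $\beta>0$,

$$
|\pi_i(\lambda+\beta c(x))-\beta\pi_i(c(x))|\le|\lambda_i|.\tag{2}
$$

Stationarity, stationarity of the constraint violation, the violation itself, and complementarity are measured by

$$
\begin{aligned}
r(x,\lambda)&=\mathbf d\big(\nabla f(x)+\partial h(x)+\nabla c(x)\lambda,\,-\mathcal N_X(x)\big), &\qquad s(x)&=\mathbf d\big(\nabla c(x)\pi(c(x)),\,-\mathcal N_X(x)\big),\\
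v(x)&=\|\pi(c(x))\|, & w(x,\lambda)&=\textstyle\sum_{i\in\mathcal I}\lambda_i|c_i(x)|.
\end{aligned}
$$

The following assumptions are those of [12]. The first four are in force throughout. The fifth is a constraint qualification at the iterates $x^t$ and is used only where stated.

**Assumption 1** *The set $X$ is closed and convex, and $h$ is proper, lower semicontinuous and convex. On $X$, the gradients of $f$ and of every $c_i$ are $L$-Lipschitz, and $f+h\ge C^*$.*

**Assumption 2** *For all $x\in X$ and all $i$, we have $|\pi_i(c(x))|\le C$. The vectors $\nabla f(x)$, $\nabla c_i(x)$ and all elements of the nonempty set $\partial h(x)$ have norm at most $G$.*

**Assumption 3** *For all $x,y\in X$, $\ \mathbb E_\xi\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(y;\xi)\|^2\le L^2\|x-y\|^2$.*

**Assumption 4** *For all $x\in X$, $\ \mathbb E_\xi\nabla\mathbf F(x;\xi)=\nabla f(x)$ and $\mathbb E_\xi\|\nabla\mathbf F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

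**Assumption 5** *There are constants $\delta,Z>0$ such that each iterate $x^t$ admits a vector $z$ with $\|z\|\le Z$, with $\langle z,\nu\rangle\le0$ for all $\nu\in\mathcal N_X(x^t)$, and with*

$$
\langle\nabla c_i(x^t),z\rangle=-\delta\operatorname{sgn}c_i(x^t)\ \ \text{if } i\in\mathcal E,\ c_i(x^t)\ne0,\qquad
\langle\nabla c_i(x^t),z\rangle\le-\delta\ \ \text{if } i\in\mathcal I,\ c_i(x^t)>0 .
$$

We write $a\lesssim b$ if $a\le Kb$ for a nonrandom $K$ that is independent of the iteration $t$ and the horizon $T$. It may depend on $m$, on the constants in the assumptions and parameter settings, and on upper bounds for $\|\lambda^1\|$ and $f(x^1)+h(x^1)-C^*$.

**Remark 1** *Three conventions are tacit in [12]: $x^1\in X$, $\partial h\neq\emptyset$ on $X$, and $\delta,Z$ are nonrandom and independent of $T$. A proper convex function has a nonempty bounded subdifferential only in the interior of its domain. Hence on $X$ the sum of $h$ and the indicator of $X$ has subdifferential $\partial h+\mathcal N_X$ [10, Theorems 23.4 and 23.8].*

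### 1.3 Outline

Section 2 states MLALM in shifted-penalty form, and Section 3 proves the three lemmas. Global convergence follows in Section 4 and the complexity bounds in Section 5. These last two sections can be read independently.

## 2 The momentum-based linearized AL method in shifted form

The smooth part of the AL function of (1) is $f+(\|\pi(\lambda+\beta c)\|^2-\|\lambda\|^2)/(2\beta)$. The algorithm uses only its gradient in $x$, so we delete the term $-\|\lambda\|^2/(2\beta)$. At iteration $t$ this leaves

$$
\phi_t(x)=f(x)+\beta_tP(x,\lambda^t/\beta_t),\qquad P(x,a)=\tfrac12\|\pi(c(x)+a)\|^2.\tag{3}
$$

Its gradient is $\nabla\phi_t(x)=\nabla f(x)+\nabla c(x)\mu^t(x)$, where $\mu^t(x)=\pi(\lambda^t+\beta_tc(x))$.

Iteration $t$ draws fresh independent samples $\xi^t_j$, $j\in\mathcal J_t$. Denote their noise by

$$
e_t(x)=\frac1{|\mathcal J_t|}\sum_{j\in\mathcal J_t}\nabla\mathbf F(x;\xi_j^t)-\nabla f(x).
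$$

Then $\nabla\phi_k+e_t$ is a sampled gradient of $\phi_k$, computable without $\nabla f$.

**Algorithm 1 (MLALM [12]).** Choose $x^1\in X$, $\lambda^1\in\mathbb R^m$ with $\lambda_i^1\ge0$ for $i\in\mathcal I$, and positive parameters $\beta_t,\eta_t,\alpha_t,\rho_t$ with $\rho_t<\beta_t$. For $t=1,2,\dots$, compute

$$
d^t=\nabla\phi_t(x^t)+e_t(x^t)+(1-\alpha_{t-1})\big(d^{t-1}-\nabla\phi_{t-1}(x^{t-1})-e_t(x^{t-1})\big),\tag{4}
$$

$$
x^{t+1}=\arg\min_{x\in X}\Big\{\langle d^t,x\rangle+h(x)+\frac1{2\eta_t}\|x-x^t\|^2\Big\},\tag{5}
$$

$$
\lambda^{t+1}=\Big(1-\frac{\rho_t}{\beta_t}\Big)\lambda^t+\frac{\rho_t}{\beta_t}\,\mu^t(x^{t+1}).\tag{6}
$$

The last term of (4) is omitted when $t=1$. Update (6) adds $\rho_tc_i(x^{t+1})$ to $\lambda_i^t$ for $i\in\mathcal E$, and $\rho_t\max\{-\lambda_i^t/\beta_t,c_i(x^{t+1})\}$ for $i\in\mathcal I$. It is therefore the update of [12], written as a convex combination.

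Fix constants

$$
\beta_0,\rho>0,\quad 0<\eta\le\min\Big\{\frac1{2\beta_0},\frac{\sqrt2}4\Big\},\quad 1\le\alpha\le\frac1{8\eta^2},\quad 0<\iota<\frac12,\quad\theta>1.
$$

The settings of [12] for an infinite run and for a run of $T$ iterations are, respectively,

$$
\beta_t=\beta_0t^\iota,\qquad\eta_t=\frac{\eta}{Mt^\iota},\qquad\alpha_t=\frac{8\alpha\eta^2}{t^\iota},\qquad\rho_t=\frac\rho{t^\theta},\tag{7}
$$

$$
\beta_t=\beta_0T^\iota,\qquad\eta_t=\frac{\eta}{MT^\iota},\qquad\alpha_t=\frac{8\alpha\eta^2}{T^{2\iota}},\qquad\rho_t=\frac\rho T.\tag{8}
$$

Here $M=\max\{L,\tilde L\}$ with $\tilde L=(L+mCLS)/\beta_1+mG^2+mCL$, and $S\lesssim1$ is the sum of the $\rho_t$ over the run. In both settings $\beta_t\ge\beta_0$ is nondecreasing, $\eta_t$ is nonincreasing, and

$$
\eta_t\beta_t\tilde L\le\tfrac12,\qquad 8L^2\eta_1\eta_t\le\alpha_t\le1,\qquad 1\lesssim\eta_t\beta_t\lesssim1.\tag{9}
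$$

As in [12], the iterate $x^{t+1}$ is assessed with the multiplier $\tilde\lambda^{t+1}=\pi(\lambda^{t+1}+\beta_tc(x^{t+1}))$, which is nonnegative on $\mathcal I$. We write $r_t,s_t,v_t,w_t$ for the four measures at $(x^{t+1},\tilde\lambda^{t+1})$. The gradient error and the scaled step are

$$
\varepsilon^t=d^t-\nabla\phi_t(x^t),\qquad u^t=(x^{t+1}-x^t)/\eta_t .
$$

Under (8), $d^{T+1}$ is defined by (4) for the analysis only.

## 3 Auxiliary lemmas

The lemmas in this section hold under either (7) or (8).

**Lemma 1** *We have $\|\lambda^t\|\lesssim1$ and $\|\lambda^{t+1}-\lambda^t\|\lesssim\rho_t$. Moreover, $\nabla\phi_t$ is Lipschitz on $X$ with constant $\ell_t=\beta_t\tilde L+L\|\lambda^1\|_1$.*

*Proof.* By (2), $|\mu_i^t|\le|\lambda_i^t|+\beta_tC$ on $X$. Hence (6) gives $|\lambda_i^{t+1}|\le|\lambda_i^t|+\rho_tC$, so $\|\lambda^t\|_1\le\|\lambda^1\|_1+mCS$. It also gives $|\lambda_i^{t+1}-\lambda_i^t|\le\rho_t(2|\lambda_i^t|/\beta_t+C)\lesssim\rho_t$.

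Each $\mu_i^t$ is $\beta_tG$-Lipschitz on $X$. Thus $\nabla\phi_t=\nabla f+\sum_i\mu_i^t\nabla c_i$ has Lipschitz constant at most $L+m\beta_tG^2+L(\|\lambda^t\|_1+m\beta_tC)\le\ell_t$. □

By (9), $\eta_t\ell_t\le\frac12+\eta_tL\|\lambda^1\|_1$. Therefore

$$
\eta_t\ell_t\le\tfrac23\qquad\text{for all }t\ge t_0,\tag{10}
$$

where $t_0$ is a fixed index under (7), and $t_0=1$ under (8) once $T$ is large. If $\lambda^1=0$, then $t_0=1$ always works. Also, since $\nabla_aP(x,a)=\pi(c(x)+a)$ has norm at most $\sqrt mC+\|a\|$,

$$
|P(x,a)-P(x,a')|\lesssim\|a-a'\|\qquad\text{for }x\in X\text{ and }\|a\|,\|a'\|\lesssim1.\tag{11}
$$

By Remark 1, the optimality condition of (5) is

$$
-d^t-u^t\in\partial h(x^{t+1})+\mathcal N_X(x^{t+1}).\tag{12}
$$

Put $\omega=1/(8L^2\eta_1)\lesssim\beta_1$ and define

$$
V_t=\mathbb E\Big[\frac{f(x^t)+h(x^t)-C^*+\omega\|\varepsilon^t\|^2}{\beta_t}+P\Big(x^t,\frac{\lambda^t}{\beta_t}\Big)\Big]\ge0,\qquad D_t=\mathbb E\big[\|\varepsilon^t\|^2+\|u^t\|^2\big].\tag{13}
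$$

Both are finite for every $t$. Indeed, $\varepsilon^t$ is a finite combination of square-integrable noise terms, the inner product of (12) with $u^t$ gives $\|u^t\|\le\|d^t\|+G$, and $f+h$ is Lipschitz on $X$.

**Lemma 2** *For $t\ge t_0$,*

$$
V_{t+1}-V_t+\frac{\eta_t}{12\beta_t}D_t\ \lesssim\ b_t:=\frac{\rho_t}{\beta_1}+\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big)+\frac{\beta_1\alpha_t^2}{\beta_t|\mathcal J_{t+1}|}.\tag{14}
$$

*Consequently,*

$$
\sum_{t=t_0}^TD_t\ \lesssim\ \beta_T^2\Big(V_{t_0}+\frac1{\beta_1}+\sum_{t=1}^T\frac{\beta_1\alpha_t^2}{\beta_t}\Big).\tag{15}
$$

*Proof.* Convexity and (12) give $h(x^{t+1})-h(x^t)\le-\eta_t\langle d^t+u^t,u^t\rangle$. Lemma 1 and (10) give $\phi_t(x^{t+1})-\phi_t(x^t)\le\eta_t\langle\nabla\phi_t(x^t),u^t\rangle+\frac13\eta_t\|u^t\|^2$. Adding these and using Young's inequality,

$$
(\phi_t+h)(x^{t+1})-(\phi_t+h)(x^t)\le-\eta_t\langle\varepsilon^t,u^t\rangle-\tfrac23\eta_t\|u^t\|^2\le\tfrac34\eta_t\|\varepsilon^t\|^2-\tfrac13\eta_t\|u^t\|^2.\tag{16}
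$$

Next, (4) says that

$$
\varepsilon^{t+1}=(1-\alpha_t)\varepsilon^t+\big[e_{t+1}(x^{t+1})-e_{t+1}(x^t)\big]+\alpha_te_{t+1}(x^t).
$$

Condition on the first $t$ batches, which determine $\varepsilon^t$, $x^t$ and $x^{t+1}$. By Assumptions 3 and 4, the last two terms have mean zero and second moments at most $L^2\eta_t^2\|u^t\|^2$ and $\alpha_t^2\sigma^2/|\mathcal J_{t+1}|$. Hence

$$
\mathbb E\|\varepsilon^{t+1}\|^2\le(1-\alpha_t)\mathbb E\|\varepsilon^t\|^2+2L^2\eta_t^2\,\mathbb E\|u^t\|^2+\frac{2\alpha_t^2\sigma^2}{|\mathcal J_{t+1}|}.\tag{17}
$$

Add $\omega$ times (17) to the expectation of (16), and divide by $\beta_t$. Since $\omega\alpha_t\ge\eta_t$ and $2\omega L^2\eta_t^2\le\eta_t/4$, we get

$$
\mathbb E\Big[\frac{(f+h)(x^{t+1})-C^*+\omega\|\varepsilon^{t+1}\|^2}{\beta_t}+P\Big(x^{t+1},\frac{\lambda^t}{\beta_t}\Big)\Big]\le V_t-\frac{\eta_t}{12\beta_t}D_t+\frac{2\omega\alpha_t^2\sigma^2}{\beta_t|\mathcal J_{t+1}|}.
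$$

Replacing $(\beta_t,\lambda^t)$ by $(\beta_{t+1},\lambda^{t+1})$ turns the left side into $V_{t+1}$. The first fraction does not increase, because its numerator is nonnegative. By (11) and Lemma 1, the term $P$ increases by at most a constant times

$$
\Big\|\frac{\lambda^{t+1}}{\beta_{t+1}}-\frac{\lambda^t}{\beta_t}\Big\|\lesssim\frac{\rho_t}{\beta_1}+\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big).
$$

This proves (14). Summing it gives (15), since $V_{T+1}\ge0$, $S\lesssim1$, and $\beta_T^{-2}\lesssim\eta_t/\beta_t$ for $t\le T$. □

The last lemma bounds all four measures along every sample path.

**Lemma 3** *For every $t$,*

$$
r_t\lesssim\|\varepsilon^t\|+\|u^t\|+\rho_t,\qquad s_t\lesssim\frac{1+r_t}{\beta_t}.\tag{18}
$$

*Under Assumption 5 we also have*

$$
v_t\lesssim s_t,\qquad w_t\lesssim\frac{1+r_t^2}{\beta_t}.\tag{19}
$$

*Proof.* Write $x=x^{t+1}$, $\lambda=\lambda^{t+1}$, $\tilde\lambda=\tilde\lambda^{t+1}$ and $p=\pi(c(x))$. By (12), $r_t$ is at most the norm of

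$$
\nabla f(x)+\nabla c(x)\tilde\lambda-d^t-u^t=\nabla c(x)\big(\tilde\lambda-\mu^t(x)\big)+\big(\nabla\phi_t(x)-\nabla\phi_t(x^t)\big)-\varepsilon^t-u^t.
$$

The first two terms on the right have norms at most $G\|\lambda^{t+1}-\lambda^t\|_1\lesssim\rho_t$ and $\eta_t\ell_t\|u^t\|\lesssim\|u^t\|$. This bounds $r_t$.

By (2), the vector $\beta_t\nabla c(x)p$ lies within $2G+G\|\lambda\|_1\lesssim1$ of every point of $\nabla f(x)+\partial h(x)+\nabla c(x)\tilde\lambda$. Since $\mathcal N_X(x)$ is a cone, $\beta_ts_t\lesssim1+r_t$.

Now take $z$ from Assumption 5 at $x$. It satisfies $p_i\langle\nabla c_i(x),z\rangle\le-\delta|p_i|$ for all $i$. So for every $\nu\in\mathcal N_X(x)$,

$$
\delta\|p\|\le-\langle\nabla c(x)p+\nu,z\rangle\le Z\|\nabla c(x)p+\nu\|,
$$

which gives $\delta v_t\le Zs_t$. Finally, $\beta_tc_i(x)=\tilde\lambda_i-\lambda_i$ whenever $\tilde\lambda_i\ne0$, and (2) gives $\|\tilde\lambda\|\le\|\lambda\|+\beta_tv_t\lesssim1+r_t$. Hence $\beta_tw_t\le\|\tilde\lambda\|\,\|\tilde\lambda-\lambda\|\lesssim1+r_t^2$. □

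## 4 Global convergence analysis

The next two theorems contain Theorems 1 and 2 of [12].

**Theorem 1** *Under Assumptions 1–4 and setting (7), with any batch sizes,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[r_t^2+s_t^2]=0.
$$

*Suppose in addition that $\sup_t\mathbb E[f(x^t)+h(x^t)]<\infty$ and that $\sum_t1/|\mathcal J_t|<\infty$, as holds for $|\mathcal J_t|=t^q$ with $q>1$. Then $\frac1T\sum_{t=1}^T\mathbb E[v(x^t)^2]$ has a finite limit.*

*Proof.* The terms with $t<t_0$ and the value $V_{t_0}$ are finite and independent of $T$. So (15) and $0<\iota<\frac12$ give

$$
\frac1T\sum_{t=1}^TD_t=\mathcal O\Big(T^{2\iota-1}\Big(1+\sum_{t=1}^Tt^{-3\iota}\Big)\Big)\to0.\tag{20}
$$

The first claim follows from (18), since $\rho_t\to0$ and $\beta_t\to\infty$.

Under the additional hypotheses, $\sum_tb_t<\infty$. By (14), for some constant $K$ the nonnegative sequence $V_t+K\sum_{k\ge t}b_k$ is nonincreasing from $t_0$ on. Hence $V_t$ converges. By (13) and (11) with $a'=0$,

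$$
\big|2V_t-\mathbb E[v(x^t)^2]\big|=\mathcal O\big((1+D_t)/\beta_t\big).
$$

The averages of the right side tend to zero by (20), so the limit in question equals $2\lim_tV_t$. □

**Theorem 2** *Under Assumptions 1–5 and setting (7), with any batch sizes,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[v_t^2+w_t]=0.
$$

*Proof.* By (19), $v_t^2+w_t\lesssim s_t^2+r_t^2+1/\beta_t$. Apply the first claim of Theorem 1. □

**Remark 2** *Theorem 2 of [12] assumes $\iota\le\frac13$ and concerns the averages of*

$$
\|c_{\mathcal E}(x^{t+1})\|^{1/2}+\|[c_{\mathcal I}(x^{t+1})]_+\|^{1/2}\le2(v_t^2)^{1/4}\quad\text{and}\quad\sum_{i\in\mathcal I}\big(\tilde\lambda_i^{t+1}|c_i(x^{t+1})|\big)^{1/4}\le m\,w_t^{1/4}.
$$

*It follows from Theorem 2 above by Jensen's inequality, now for every $\iota\in(0,\frac12)$.*

## 5 Oracle complexity analysis

We now prove the main result of [12]. Run $T$ iterations under setting (8), with $|\mathcal J_t|=1$ for $t\ge2$ and $|\mathcal J_1|=\mathcal O(T)$. This costs $|\mathcal J_1|+2(T-1)=\mathcal O(T)$ stochastic gradients. The output is $x^{R+1}$, where $R$ is uniform on $\{1,\dots,T\}$ and independent of the samples.

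In the following definitions, $\lambda$ is a random vector with $\lambda_i\ge0$ for $i\in\mathcal I$.

**Definition 1** *A random point $x\in X$ is $\epsilon$-stationary if $\mathbb E[r(x,\lambda)^2]\le\epsilon^2$ for some such $\lambda$, and $\mathbb E[s(x)^2]\le\epsilon^2$.*

**Definition 2** *A random point $x\in X$ is an $\epsilon$-KKT point if, for some such $\lambda$, $\mathbb E[r(x,\lambda)^2]\le\epsilon^2$, $\mathbb E[v(x)^2]\le\epsilon^2$ and $\mathbb E[w(x,\lambda)]\le\epsilon$.*

### 5.1 Reaching an $\epsilon$-stationary point

Cases (i) and (ii) below are Theorem 4 and Corollary 1 of [12].

**Theorem 3** *Let Assumptions 1–4 and setting (8) hold. Suppose that either*

*(i) $\iota=\frac14$; or*

*(ii) $\iota=\frac13$ and $v(x^1)^2+\mathbb E\|\varepsilon^1\|^2=\mathcal O(T^{-1/3})$.*

*Then $\mathbb E[r_R^2+s_R^2]=\mathcal O(T^{-2\iota})$. Hence MLALM finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients in case (i), and with $\mathcal O(\epsilon^{-3})$ in case (ii).*

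*Proof.* Put $A=v(x^1)^2+\mathbb E\|\varepsilon^1\|^2\le mC^2+\sigma^2$. In both cases $A=\mathcal O(T^{1-4\iota})$. Since $\omega\lesssim\beta_1$ and $P(x,a)\le v(x)^2+\|a\|^2$, we have $V_1\lesssim A+1/\beta_1$. For large $T$ we may take $t_0=1$, so (18) and (15) give

$$
\mathbb E[r_R^2]\lesssim\frac1{T^2}+\frac1T\sum_{t=1}^TD_t\lesssim T^{2\iota-1}\big(A+T^{-\iota}+T^{1-4\iota}\big)=\mathcal O(T^{-2\iota}).
$$

The last step uses $\iota\le\frac13$. By (18) again, $\mathbb E[s_R^2]\lesssim(1+\mathbb E[r_R^2])/\beta_1^2=\mathcal O(T^{-2\iota})$. Thus $T=\mathcal O(\epsilon^{-1/\iota})$ iterations suffice. □

Since $\mathbb E\|\varepsilon^1\|^2\le\sigma^2/|\mathcal J_1|$, the choice $|\mathcal J_1|=\lceil T^{1/3}\rceil$ meets the condition on $\varepsilon^1$ in case (ii). Case (i) allows $|\mathcal J_1|=1$.

### 5.2 Reaching an $\epsilon$-KKT point

The final theorem comprises Theorem 5 and Corollary 2 of [12].

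**Theorem 4** *Add Assumption 5 to the hypotheses of Theorem 3. Then*

$$
\mathbb E[v_R^2]=\mathcal O(T^{-2\iota}),\qquad\mathbb E[w_R]=\mathcal O(T^{-\iota}).
$$

*Hence MLALM finds an $\epsilon$-KKT point with $\mathcal O(\epsilon^{-4})$ stochastic gradients in case (i), and with $\mathcal O(\epsilon^{-3})$ in case (ii).*

*Proof.* By (19), $\mathbb E[v_R^2]\lesssim\mathbb E[s_R^2]$ and $\mathbb E[w_R]\lesssim(1+\mathbb E[r_R^2])/\beta_1$. Theorem 3 gives both rates, and Definition 2 is met with $T=\mathcal O(\epsilon^{-1/\iota})$. □

## 6 Conclusion

Once the term $-\|\lambda\|^2/(2\beta)$ is deleted and the remainder is divided by $\beta$, the multipliers of MLALM act only through the shift $\lambda^t/\beta_t$. This shift has total variation $\mathcal O(1/\beta_1)$. The two standard inequalities of recursive momentum therefore telescope as they do without constraints, whether the penalty parameter is fixed by the horizon or grows. Feasibility and complementarity then follow from stationarity along each sample path, which yields the complexity bounds and the global convergence theorems of Shi, Wang and Wang from one estimate.
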